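# VARIABLE SELECTION FOR CENSORED QUANTILE REGRESSION WITHOUT INDEPENDENT CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Methods for selecting prognostic factors in censored quantile regression assume that survival and censoring times are conditionally independent. We show that dimension reduction can take the place of this assumption when censoring varies enough with the covariates. In our model the covariates are continuous, the survival distribution and the unknown copula depend on $q$ unknown linear indices, and the censoring distribution is an unrestricted smooth function of all covariates. No instrument is known. Under nondegeneracy conditions, the indices are identified among all models with at most $q$ indices whenever censoring involves more than $q$ further indices. They are also identified for generic censoring laws when there are at least $q+2$ covariates. Neither threshold can be lowered, and a parallel counting rule identifies the prognostic variables. Given enough smoothness and a relevance condition, we obtain root-$n$ asymptotically normal quantile coefficients and consistent variable selection in two settings: Archimedean copulas whose unknown generator varies with the indices, and arbitrary smooth copulas that do not vary. The second setting requires the quantile level to be singled out by its linearity or by a reference time. The results extend to exponentially many covariates when boundedly many are active.

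*Key words and phrases:* Copula, dependent censoring, dimension reduction, identifiability, quantile regression, variable selection.

## 1. Introduction

Quantile regression can separate the factors associated with short survival from those associated with long survival. Progress on selecting such factors has largely meant weakening the assumptions on censoring. Shows, Lu and Zhang (2010) required unconditionally independent censoring. Wang, Zhou and Li (2013) required only conditional independence, together with linearity at one quantile level and a survival distribution that depends on a few linear indices. The later high-dimensional methods of Zheng, Peng and He (2018) and He et al. (2022) also assume conditional independence.

This assumption is doubtful when patients leave a study because they are deteriorating. Its failure matters especially for selection, because a covariate that only affects withdrawal then changes the apparent hazard of death. Without further structure the error cannot be detected (Tsiatis, 1975).

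Existing remedies supply that structure in several ways. Zheng and Klein (1995) and Rivest and Wells (2001) take the copula as known. Czado and Van Keilegom (2023) and Deresa and Van Keilegom (2024) take it to be parametric. Heckman and Honoré (1989), Lee (2006) and Lee and Lewbel (2013) leave it unspecified, but impose proportional hazards, transformation or accelerated failure time models on both margins. For quantile regression, Khan and Tamer (2009) and Fan and Liu (2018) work with moment inequalities and bounds.

The closest work uses exclusion restrictions. Hiabu, Lo and Wilke (2025) and Shih, Lo and Wilke (2026) treat nonparametric margins in this way. Tedesco (2026) identifies and estimates an Archimedean model nonparametrically from one excluded covariate. In these papers the analyst supplies the exclusion restriction. In variable selection, however, the covariates that can be excluded are what we are trying to find.

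Our starting point is that the index model of Wang, Zhou and Li (2013) already contains exclusion restrictions, since survival is unaffected by every direction orthogonal to the indices. We show that these directions can be found from dependently censored data. We allow censoring to depend on all the survival indices, and we allow the copula to vary with them. There are three contributions.

First, under smoothness and nondegeneracy conditions, we determine how many further indices censoring must involve for the $q$ survival indices to be the unique most parsimonious explanation of the data. More than $q$ always suffice, and $q$ do not. Two suffice generically, and one does not (Theorem 1).

Second, under these conditions and higher-order smoothness, we estimate the indices at the root-$n$ rate (Theorem 2). With a relevance condition, we then prove asymptotic normality and selection consistency for the quantile coefficients (Theorem 3). Here the copula is either Archimedean, with an unknown generator that varies with the indices, or arbitrary but constant. In the latter case the level must be singled out by linearity or by a reference time.

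Third, the number of candidate covariates may grow exponentially in a power of $n$, provided that boundedly many are active and a mild design condition holds (Theorem 4).

Several ideas are borrowed. Lemma 1 is a survival analogue of the index sufficiency and monotonicity properties of latent index selection models (Vytlacil, 2002; Heckman and Vytlacil, 2005). The counting conditions parallel the majority and plurality rules for invalid instruments in linear models (Kang et al., 2016; Guo et al., 2018). Dependence enters through the cross-ratio of Oakes (1989), and the estimators are linearized as in Härdle and Stoker (1989) and Newey (1994).

## 2. Variable Selection under Dependent Censoring

### 2.1. Model setup

Let $T>0$ and $C>0$ be the survival and censoring times, and let $X\in\mathbb R^p$. We observe $n$ independent copies of $(X,Y,\delta)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$. Fix a closed ball $B$ with centre $x_0$ in the covariate space and a follow-up time $t_1$, and put $W=(0,t_1]\times B$. The quantile regression model at level $\tau$ is

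$$Q_\tau(x)=\alpha+(x-x_0)^T\beta,\qquad x\in B, \tag{2.1}$$

where $Q_\tau(x)$ is the conditional $\tau$th quantile of $T$. For the joint law of the two times we assume

$$P(T>t,\ C>s\mid X=x)=K\{S(t|z),G(s|x);z\},\qquad z=\Gamma^Tx,\quad x\in B. \tag{2.2}$$

Here $\Gamma$ is a $p\times q$ matrix of rank $q\ge1$, $S$ and $G$ are survival functions, and $K(\cdot,\cdot;z)$ is a copula. All of these, including $q$, are unknown. The product copula gives the index model of Wang, Zhou and Li (2013).

Write $\mathcal S=\mathrm{span}(\Gamma)$, and let $\nabla$ denote the gradient in $x$. Let $\mathcal E$ be the span of the orthogonal projections of $\nabla G(t|x)$ on $\mathcal S^\perp$, over $(t,x)\in W$. Then $d=\dim\mathcal E$ is the number of further indices involved in censoring. Define also

$$\mathcal P=\{j:\text{row $j$ of $\Gamma$ is nonzero}\},\qquad \mathcal I=\{j\notin\mathcal P:\partial G/\partial x_j\not\equiv0\text{ on }W\}.$$

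We call the variables in $\mathcal P$ prognostic, whether they act on $S$ or on the copula. Those in $\mathcal I$ act on the censoring margin only.

### 2.2. Variable selection via the at-risk probability

Let $H(t|x)=P(Y>t\mid x)$. Let $h_1$ and $h_2$ be the conditional subdensities of $Y$ on $\{\delta=1\}$ and $\{\delta=0\}$, and put $h=h_1+h_2$. With $f=-\partial_tS$, and subscripts on $K$ denoting partial derivatives,

$$H=K(S,G;z),\qquad h_1=K_1f,\qquad h_2=-K_2\,\partial_tG.$$

Define

$$\rho=\frac{K_{12}}{K_1K_2}\ge0,\qquad \eta=\nabla\log h_1-\rho\nabla H. \tag{2.3}$$

The product $\rho H$ is the cross-ratio, which equals one under independence. When $\eta$ is expanded by the chain rule, the coefficient of $\nabla G$ is $K_{12}/K_1-\rho K_2=0$. Hence $\eta$ takes values in $\mathcal S$, and it involves $G$ only through the value $G(t|x)$.

Although $\rho$ is unknown, it cancels from the matrix

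$$\Omega=\nabla\log h_1\,(\nabla H)^T-\nabla H\,(\nabla\log h_1)^T=\eta(\nabla H)^T-\nabla H\,\eta^T, \tag{2.4}$$

which is therefore observable. Call a subspace $N$ *null* if $u^T\Omega w=0$ on $W$ for all $u,w\in N$. Call a set of variables null if its coordinate vectors span a null subspace. By (2.4), $\mathcal S^\perp$ is null. Our proposal is to find the largest null subspace, or the largest null set of variables.

To state what this identifies, call a subspace *compatible* if it is the index space of some model (2.2), smooth or not, that has the same $h_1$ and $h_2$ on $W$ as the true model.

### 2.3. Redistribution of mass

Let $\Pi_0$ be the orthogonal projection on $\mathcal S^\perp$ in the *index version* of the method, and on the coordinates outside $\mathcal P$ in the *variable version*. In both versions $\Pi_0\eta=0$. Put $v=\nabla H/t$ and $\kappa=t\rho h$. When $\Pi_0v$ does not vanish, (2.3) gives

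$$\kappa=\frac{h}{h_1}\,\frac{(\Pi_0v)^T\nabla h_1}{|\Pi_0v|^2},\qquad \eta=\nabla\log h_1-\frac{\kappa v}{h}. \tag{2.5}$$

Thus $\Pi_0$ and the observed law determine the weight

$$g(t,x)=\exp\Big\{-\int_t^{t_1}\kappa(s,x)\,\frac{ds}{s}\Big\}. \tag{2.6}$$

Suppose first that each $K(\cdot,\cdot;z)$ is Archimedean, as in a shared frailty model whose frailty law depends on $z$. Let $Y_\tau(x)$ be the conditional $\tau$th quantile of $Y$. Lemma 2 shows that

$$\int_0^{Q_\tau(x)}gh_1\,dt=\int_0^{Y_\tau(x)}gh\,dt. \tag{2.7}$$

In words, the weighted mass censored before $Y_\tau$ is redistributed to the deaths between $Y_\tau$ and $Q_\tau$. This is the copula-graphic formula of Rivest and Wells (2001), with the generator recovered from the data. For a known instrument and a fixed generator, such identification is the subject of Tedesco (2026).

Suppose next that $K$ is arbitrary but free of $z$. The gradient of the conditional quantile surface through $(t,x)$ is $\xi=\nabla S/f$, and Lemma 2 shows that

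$$\xi(t,x)=-\frac1{g(t,x)h_1(t|x)}\int_0^t gh_1\eta\,ds. \tag{2.8}$$

This determines the quantile surfaces, but does not attach levels to them. Some restriction on $K$ is needed at this stage: if it is arbitrary and also varies with $z$, then $S$ is not identified (Lemma 1).

### 2.4. Computation and tuning

Let $\omega$ be a smooth probability density that is positive in the interior of $B$ and zero elsewhere. Let $k_0$ on $\mathbb R$ and $k$ on $\mathbb R^p$ be smooth, compactly supported kernels of order $\nu$, with $k_0$ supported in $[0,1]$.

*Step 1.* With $\delta_{1i}=\delta_i$, $\delta_{2i}=1-\delta_i$ and bandwidth $b_n$, put

$$\widehat h_l(t|x)=\frac{\sum_i\delta_{li}\,b_n^{-1}k_0\{(Y_i-t)/b_n\}\,k\{(X_i-x)/b_n\}}{\sum_ik\{(X_i-x)/b_n\}},\qquad \widehat H=1-\int_0^t(\widehat h_1+\widehat h_2)\,ds.$$

*Step 2.* Compute $\widehat\Omega$ from the first expression in (2.4), and let

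$$\widehat\Psi(\Pi)=\int_W\omega\,\|\Pi\widehat\Omega\Pi\|^2\,dt\,dx,$$

with the Frobenius norm. Let $\Pi$ range over all orthogonal projections in the index version, and over the diagonal ones in the variable version. Find the largest rank at which $\widehat\Psi\le n^{-1/4}$ is attainable, and let $\widehat\Pi$ minimize $\widehat\Psi$ at that rank.

*Step 3.* Substitute these estimates in (2.5)–(2.8), and obtain $(\widetilde\alpha,\widetilde\beta)$ in one of three ways.

- (a) Solve (2.7) for $\widehat Q(x)$, and minimize $\int\omega\{\widehat Q(x)-a-(x-x_0)^Tb\}^2dx$ over $(a,b)$.
- (b) Fix $t_*>0$, and minimize $\int\omega\,|\widehat\xi\{a+(x-x_0)^Tb,x\}-b|^2dx$ over those $(a,b)$ whose hyperplane lies in $[t_*,t_1]$ on $B$.
- (c) Proceed as in (b), holding $a$ at a given reference time $t_0$.

*Step 4.* Apply the adaptive lasso (Zou, 2006) in the least squares form of Wang and Leng (2007):

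$$\widehat\beta=\arg\min_b\Big\{n|b-\widetilde\beta|^2+\lambda_n\sum_j|b_j|/\widetilde\beta_j^2\Big\}. \tag{2.9}$$

A quantity that is undefined in a given sample may be set arbitrarily. Under our assumptions this happens with probability tending to zero.

For large $p$, with $X\in[0,1]^p$, we first screen the observed outcome. Regard $R_i=\{\delta_{li}I(Y_i\le t)\}$ as an element of $L^2([0,t_1]\times\{1,2\})$, and cut each coordinate into $m=\lceil\log n\rceil$ equal intervals. For a set $I$ of variables, let $\mathrm{RSS}(I)$ be the within-cell sum of squares of the $R_i$ over the cells formed by $X_I$. Choose $\widehat J$ to minimize $\mathrm{RSS}(I)/n+|I|/m$ over $|I|\le\bar k$, where $\bar k$ is fixed. Then apply Steps 1–4 to $X_{\widehat J}$.

### 2.5. Identification and asymptotic properties

We use the following assumptions.

**A1** $S$ and $G$ are $C^2$ in $(t,x)$ on $W$, with values in $(0,1)$, and $\nabla S\to0$ as $t\to0$. The copula is jointly $C^2$ on the open unit square and in $z$. The functions $h_1,h_2$ are positive and bounded on $W$.

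**A2** The values of $\eta$ on $W$ span $\mathcal S$.

**A3** For an integer $\nu>p+3$, the density of $X$ is positive and $C^{\nu+1}$ on a neighbourhood of $B$. The functions $h_1,h_2$ are positive and $C^{\nu+1}$ on a neighbourhood of $\overline W$ in $[0,\infty)\times\mathbb R^p$. The bandwidth is $b_n=n^{-\gamma}$ with $1/(2\nu)<\gamma<1/(2p+6)$.

**A4** $|\Pi_0\nabla H|\ge ct$ on $W$ for some $c>0$.

**A5** Model (2.1) holds with $t_*<Q_\tau<t_1$ on $B$, and one of the following holds.

- (a) Each $K(\cdot,\cdot;z)$ is Archimedean, with a generator that is $C^2$ on $(0,1)$.
- (b) $K$ is free of $z$, no other conditional quantile of $T$ is affine on $B$, and $1/f\{Q_\tau(x)|z\}$ is not affine on $B$.
- (c) $K$ is free of $z$, and $\alpha=t_0$ is given.

Call $G$ *nonflat* if, for each nonzero $w\in\mathcal E$, $w^T\nabla G\ne0$ on a dense subset of $W$. Every real-analytic $G$ is nonflat. The richness of censoring is expressed by one of three conditions.

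**R1** $G$ is nonflat and $d>q$.

**R2** $d\ge2$, and the matrices $\eta(\nabla H)^T$ over $W$ span a space of the largest possible dimension, $q(q+d)$.

**R3** $G$ is nonflat, and $|\mathcal I|$ exceeds the size of every null subset of $\mathcal P$. The size condition holds, in particular, if $|\mathcal I|>|\mathcal P|$.

**Remark 1** *Assumption A2 excludes indices that leave no trace in $h_1$ once $H$ is held fixed. When $K$ is free of $z$, (2.8) shows that it only asks that no index be superfluous for $S$ on $W$. Assumption A4 is an instrument relevance condition. Case A5(b) suits models that are linear at a single level. Case A5(c) suits models that are linear at all levels: one chooses $t_0$ and studies the level $\tau=P(T\le t_0\mid x_0)$, whose numerical value need not be identified.*

We first give the identification result. The copula is arbitrary here and may vary with $z$.

**Theorem 1** *Suppose that (2.2), A1 and A2 hold.*

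*(i) Under R1 or R2, $\mathcal S$ is the only compatible subspace of dimension at most $q$. Under R3, the variables in $\mathcal P$ span the only compatible coordinate subspace of dimension at most $|\mathcal P|$.*

*(ii) Let $p\ge q+2$. Then $G$ can be changed by a smooth compactly supported function, arbitrarily small together with any fixed number of derivatives, so that A1, A2 and R2 hold with $d=p-q$. Among censoring laws satisfying A1, these properties then survive all changes of $G$ that are small enough in $C^1$.*

*(iii) For all $1\le d\le q$, there is a model satisfying A1 and A2, with $G$ analytic, $|\mathcal P|=q$ and $|\mathcal I|=d$, in which the variables in $\mathcal I$ also span a compatible subspace.*

*(iv) Let $d=1$, and suppose that A3 and the index version of A4 hold. If $\inf_W\rho>0$, and some $u\in\mathcal S$ has $u^T\eta(0,x)>0$ throughout $B$, then a continuum of $q$-dimensional subspaces are compatible.*

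The next theorem concerns Step 2, again with an arbitrary copula that may vary with $z$.

**Theorem 2** *Suppose that (2.2) and A1–A3 hold. In the index version under R1 or R2, $P(\operatorname{rank}\widehat\Pi=p-q)\to1$, and $n^{1/2}(\widehat\Pi-\Pi_0)$ converges to a centred normal law. In the variable version under R3, $P(\widehat\Pi=\Pi_0)\to1$.*

We now turn to the quantile coefficients.

**Theorem 3** *Suppose that the conditions of Theorem 2 hold for one version, together with A4 and A5, and use the case of Step 3 that matches A5. Then $n^{1/2}(\widetilde\alpha-\alpha,\widetilde\beta-\beta)$ converges to a centred normal law. If $n^{-1/2}\lambda_n\to0$ and $n^{1/2}\lambda_n\to\infty$, then*

$$P\big(\{j:\widehat\beta_j\ne0\}=\{j:\beta_j\ne0\}\big)\to1,$$

*and $\widehat\beta_j=\widetilde\beta_j+o_p(n^{-1/2})$ whenever $\beta_j\ne0$.*

**Theorem 4** *Let $X\in[0,1]^{p_n}$ with $\log p_n=O(n^{1-c})$ for some $c>0$. Suppose that the law of $(T,C)$ given $X$ depends only on $X_J$, where $|J|\le\bar k$, and that the law of $(T,C,X_J)$ does not change with $n$. Suppose that $E(R_i\mid X_J)$ is Lipschitz and depends on every coordinate in $J$. Suppose also that all sets of at most $2\bar k$ covariates have densities bounded below by a common positive constant. Then $P(\widehat J=J)\to1$. Hence Theorems 2 and 3 apply after screening whenever their conditions hold for $(T,C,X_J)$.*

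**Remark 2** *Part (iii) of Theorem 1 shows that the inequalities $d>q$ and $|\mathcal I|>|\mathcal P|$ cannot be weakened. Part (iv) and Example 2 show the same for $p\ge q+2$. Theorem 3 gives the two conclusions of Wang, Zhou and Li (2013) without conditional independence. In exchange it needs rich censoring and more smoothness, so it does not contain their results.*

## 3. Examples

**Example 1.** Let $x=(y,w)\in\mathbb R^q\times\mathbb R^d$ lie in the unit ball, and put

$$a(t,y)=\frac{|y|^2t}{1+t},\qquad b(t,w)=(5+|w|^2)t,\qquad H=e^{a-b},\qquad h_1=e^aH=e^bH^2.$$

Then $h_2/H=\partial_tb-\partial_ta-e^a\ge4-e>0$. This observed law arises from independent times with hazards $e^a$ and $h_2/H$. In that model $\eta=\nabla a$, so A1 and A2 hold, $\mathcal S$ is the $y$-space and $\mathcal E$ is the $w$-space.

Now take the Clayton copula $\widetilde K(u_1,u_2)=(1/u_1+1/u_2-1)^{-1}$ with margins

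$$1/\widetilde S=1+\int_0^te^b\,ds,\qquad 1/\widetilde G=1+\int_0^th_2H^{-2}\,ds.$$

We have $1/\widetilde S+1/\widetilde G-1=1+\int_0^thH^{-2}ds=1/H$, and the subdensity of deaths is $H^2\partial_t(1/\widetilde S)=h_1$. The observed law is the same, but survival now depends only on $w$. The two models have disjoint sets of prognostic variables.

**Example 2.** Let $x=(y,w)\in\mathbb R^q\times\mathbb R$ lie in the unit ball. Let $T$ and $C$ be independent and exponential, with rates $\exp(y_1+|y|^2/4)$ and $e^w$. Then $\rho=1/H\ge1$, and the first coordinate of $\eta$ is at least $1/2$. With a smooth positive design density, Theorem 1(iv) applies. It continues to apply after any sufficiently small smooth change of the censoring hazard. So identification is not generic when $p=q+1$.

**Example 3.** Let $B$ have centre $0$ and radius $1/2$, with $p\ge5$, $t_*=1/4$, $t_1=2$ and a smooth positive design density. Put $s=t/(1+x_1)$ and

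$$S(t|z)=(1-\tau)^{\,s+x_2s(1-s)e^{-s}},\qquad G(t|x)=\exp(-te^{\zeta^Tx}),$$

where at least three of $\zeta_3,\dots,\zeta_p$ are nonzero. The exponent in $S$ has $s$-derivative at least $1/2$, and $Q_\tau(x)=1+x_1$. The variable $x_2$ has opposite effects on short and long survival, and none at level $\tau$.

Let $K$ be either a Clayton copula with any smooth parameter $\theta(x_1,x_2)>0$, or any fixed copula with a smooth positive density on the closed square. At $t=0$ we have $\eta=\nabla\log\{(1+x_2)/(1+x_1)\}$, which gives A2. Condition R3 holds because $|\mathcal I|\ge3>|\mathcal P|$, and A4 holds because $\Pi_0\nabla H=-tK_2Ge^{\zeta^Tx}\Pi_0\zeta$.

The Clayton choice satisfies A5(a). The other choice satisfies A5(b). Indeed, every other quantile is $(1+x_1)$ times a nonconstant function of $x_2$, and $1/f(Q_\tau|z)$ is proportional to $(1+x_1)/(1-x_2/e)$. In either case Theorem 3 shows that $x_1$ alone is selected, with probability tending to one. By contrast, under the Clayton copula the apparent hazard is $h_1/H=(f/S)(H/S)^\theta$, which depends on every variable in $\mathcal I$.

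If $\sum_{j\ge3}x_j^2$ is added to $\zeta^Tx$, and $\sum_{j\ge3}\zeta_j^2>1$, then R1 and A4 hold. The index version then applies after any rotation of the covariates, including rotations that make every covariate prognostic.

## 4. Discussion

Dimension reduction entered censored quantile regression as a device for smoothing. Our results show that it also carries information about the dependence between survival and censoring. In particular, once $\Pi_0$ is identified and A4 holds, (2.5) identifies the cross-ratio on $W$.

Two substantive assumptions remain. Directions outside $\mathcal S$ must change only the margin of $C$. The richness conditions also concern the true model, and Example 1 shows that the data alone cannot certify them.

Our limit theorems are pointwise and require continuous covariates and considerable smoothness. The index version involves a nonconvex search. We have not studied efficiency, variance estimation, weak instruments or finite-sample performance.

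## APPENDIX

We write $M$ for generic constants and often suppress the argument $x$. A *fibre* of a subspace $\mathcal T$ is a set $B\cap(x+\mathcal T^\perp)$.

**Lemma 1** *Assume A1.*

*(i) If $\mathcal T$ is compatible and $x,x'$ lie in one fibre, then $H(t|x)>H(t|x')$ implies $h_1(t|x)\ge h_1(t|x')$. Consequently $\mathcal T^\perp$ is null.*

*(ii) If, for each $t\in(0,t_1]$, $h_1$ is a nondecreasing function of $H$ on every fibre, then $\mathcal T$ is compatible. The compatible models with this index space do not all have the same $S$ on $W$.*

**Proof.** (i) In the competing model, draw $(U,V)$ from the copula of the fibre. Define the times by $\{T>t\}=\{U<S(t|z)\}$ and $\{C_x>t\}=\{V<G(t|x)\}$.

If $H(t|x)>H(t|x')$, this inequality holds on an interval around $t$. On that interval $G(\cdot|x)>G(\cdot|x')$. For $T$ in its interior, $C_{x'}\ge T$ therefore implies $C_x\ge T$. Continuity of $h_1$ gives the first claim.

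Suppose that $u^T\Omega w\ne0$ at an interior point of $W$, for some $u,w\in\mathcal T^\perp$. Then $(H,\log h_1)$ has a nonsingular Jacobian in these two directions. The image of the fibre contains an open set, which contradicts the first claim.

(ii) Fix a fibre. It is compact and convex, so $H(t|\cdot)$ ranges over an interval $[H_-(t),H_+(t)]$ with continuous positive endpoints. On this range $h_1=\mu(t,H)$, where $\mu$ is continuous by compactness. For a constant $\lambda\ge0$, extend $\mu$ to $y\in[0,1]$ by

$$\mu(t,y)=\mu(t,H_-)\,y/H_-\quad(y<H_-),\qquad \mu(t,y)=\mu(t,H_+)+\lambda(y-H_+)\quad(y>H_+).$$

The extension is bounded, continuous for $t>0$, and nondecreasing in $y$.

Solve $\partial_tL=-\mu(t,L)$ with $L(0,u)=u\in[0,1]$. By monotonicity of $\mu$, the distance between two solutions is nonincreasing in $t$. Hence solutions are unique, ordered and continuous in $u$, with $L(t,0)=0$. It follows that there is a pair $(T,V)$, with $T$ continuous and $V$ uniform, such that $P(T>t,V\le u)=L(t,u)$ for $t\le t_1$.

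For $x$ in the fibre, $\partial_tH=-\mu(t,H)-h_2$. Thus $L(t,u)-H(t|x)$ has a positive derivative wherever it is nonpositive. It crosses zero at most once, from below, and $L(t,1)>H(t|x)$ for $t>0$.

Let $C_x$ be the first time at which $L(t,V)\ge H(t|x)$, or $t_1+1$ if there is none. Then $\{C_x>t\}=\{V<G(t|x)\}$, where $G(t|x)=\min\{u:L(t,u)=H(t|x)\}$. Therefore $P(T>t,C_x>t)=H(t|x)$.

The subdensity of $T$ on $\{V\le u\}$ is the continuous function $\mu\{t,L(t,u)\}$. The subdensity of observed deaths is therefore $\mu(t,H)=h_1$. The construction is measurable in the fibre and has the form (2.2). Finally, $S=L(\cdot,1)$ exceeds $H_+$, so it is strictly smaller for $\lambda>0$ than for $\lambda=0$. ∎

The hypothesis of (ii) holds for $\mathcal T=\mathcal S$. On a fibre, $H$ increases strictly with $G$, and $h_1$ is nondecreasing in $G$.

**Proof of Theorem 1.**

(i) By Lemma 1(i), it suffices to prove the following statement.

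(∗) Under R1 or R2, $\mathcal S^\perp$ is the only null subspace of dimension at least $p-q$. Under R3, $\mathcal P^c$ is the only null set of at least $p-|\mathcal P|$ variables.

For $w\in\mathcal S^\perp$ and any $u$, (2.4) gives

$$u^T\Omega w=(u^T\eta)\,K_2\,w^T\nabla G. \tag{A.1}$$

Let $N$ be null with $\dim N\ge p-q$. Under R1, $N$ contains a nonzero $w\in\mathcal E$, since $d>q$. By (A.1), nonflatness and continuity, $u^T\eta\equiv0$ for all $u\in N$. By A2, $N\subset\mathcal S^\perp$, and the dimensions force equality.

Under R2, put $\mathcal D=\mathcal S\oplus\mathcal E$, and use subscripts for orthogonal projections. The matrices $\eta(\nabla H)^T$ span $\mathcal S\otimes\mathcal D$, so $u^T\Omega w\equiv0$ implies

$$u_{\mathcal S}w_{\mathcal D}^T=w_{\mathcal S}u_{\mathcal D}^T.$$

If some $u\in N$ has $u_{\mathcal S}\neq0$, then $w_{\mathcal D}$ is a multiple of $u_{\mathcal D}$ for every $w\in N$. This gives $\dim N\le1+p-q-d<p-q$, a contradiction. So again $N=\mathcal S^\perp$.

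Under R3, a null set that meets $\mathcal I$ lies in $\mathcal P^c$, by (A.1), nonflatness and A2. A null set that misses $\mathcal I$ has fewer than $|\mathcal I|$ elements in $\mathcal P$, and at most $p-|\mathcal P|-|\mathcal I|$ others. It is therefore too small. This proves (∗).

(ii) By A2 and continuity, there are distinct interior points $(t_{ij},x_{ij})$, $i\le q$, $j\le p$, such that for each $j$ the $q$ values of $\eta$ form a basis of $\mathcal S$. Take smooth functions $\chi_{ij}$ that equal one near the respective points and have disjoint compact supports in the interior of $W$. Replace $G$ by

$$G+\sum_{i,j}\chi_{ij}(t,x)\,\theta_{ij}^T(x-x_{ij}).$$

For small $\theta_{ij}\in\mathbb R^p$, this is a survival function and A1 still holds. At each chosen point $\eta$ is unchanged, while $\nabla H$ changes by $K_2\theta_{ij}$.

The determinant of the $pq$ matrices $\eta(\nabla H)^T$, viewed in $\mathcal S\otimes\mathbb R^p$, is a polynomial in the $\theta_{ij}$. It is nonzero when $\nabla H$ at the point $(i,j)$ is the $j$th unit vector. Hence it is nonzero for some arbitrarily small $\theta_{ij}$, which gives A2 and R2 with $d=p-q$. The determinant is continuous in the values of $G$ and $\nabla G$ at these points, which gives the stability claim.

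(iii) This is Example 1.

(iv) By (2.5), A3 and A4, $\eta$ is continuous on $\overline W$ and $|\nabla H|\le Mt$. Let $w$ be a unit vector spanning $\mathcal E$, signed so that $w^T\nabla H\ge ct$. For small $\epsilon>0$, the vector $w_\epsilon=w+\epsilon u$ satisfies $w_\epsilon^T\nabla H\ge ct/2$ and

$$w_\epsilon^T\nabla\log h_1=\rho\,w_\epsilon^T\nabla H+\epsilon\,u^T\eta.$$

Near $t=0$ both terms are positive. Away from $t=0$ the first dominates when $\epsilon$ is small.

Neither $H$ nor $h_1$ varies along $\mathcal D^\perp$. Thus $h_1$ is an increasing function of $H$ on each fibre of the $q$-dimensional space $\{\mathrm{span}(w_\epsilon)+\mathcal D^\perp\}^\perp$. These spaces are distinct for distinct $\epsilon$, and they are compatible by Lemma 1(ii). ∎

**Lemma 2** *Assume (2.2) and A1. Under A5(a), (2.7) holds. If $K$ is free of $z$, then (2.8) holds.*

**Proof.** Let $\varphi$ be the generator at $z$, so that $\varphi(H)=\varphi(S)+\varphi(G)$ and $\varphi(1)=0$. Differentiation gives $K_1=\varphi'(S)/\varphi'(H)$ and $\rho=-\varphi''(H)/\varphi'(H)$. Hence $\partial_t\log|\varphi'(H)|=\rho h$, so $g$ is proportional to $|\varphi'(H)|$ for fixed $x$. Moreover,

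$$\int_0^t|\varphi'(H)|h_1\,ds=\varphi\{S(t)\},\qquad\int_0^t|\varphi'(H)|h\,ds=\varphi\{H(t)\}.$$

Both sides of (2.7) are therefore the same multiple of $\varphi(1-\tau)$.

Now let $K$ be free of $z$, and put $a=K_1\nabla S=h_1\xi$. Then $K_2\nabla G=\nabla H-a$. Differentiating $a$ in $t$ and $h_1=-K_1\partial_tS$ in $x$ gives

$$\partial_ta+\nabla h_1=K_{12}(\partial_tG\,\nabla S-\partial_tS\,\nabla G)=\rho(h_1\nabla H-ha).$$

That is, $\partial_t(ga)=-gh_1\eta$. Since $g\le1$, $K_1\le1$ and $\nabla S\to0$, we have $ga\to0$ as $t\to0$. Integration gives (2.8). ∎

Call a sequence *asymptotically linear* (AL) if it equals an average of i.i.d. centred square-integrable functions of the observations, plus $o_p(n^{-1/2})$. Put $\Delta_l=\widehat h_l-h_l$ and $\Delta=\Delta_1+\Delta_2$.

**Lemma 3** *Under A3, (i) $\|\Delta_l\|_{C^1(\overline W)}=o_p(n^{-1/4})$, and (ii) $\int_W\psi\Delta_l$ is AL for every $\psi\in L^2(W)$.*

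**Proof.** Let $p_X$ be the density of $X$, and put $p_l=h_lp_X$. Then $\widehat h_l=\widehat p_l/\widehat p_X$ is a ratio of kernel density estimators. Their biases, and those of their first derivatives, are uniformly $O(b_n^\nu)=o(n^{-1/2})$. There is no boundary effect at $t=0$, because $k_0$ is one-sided.

Bernstein's inequality on a polynomially fine grid bounds the stochastic errors by $O_p[\{\log n/(nb_n^{p+3})\}^{1/2}]=o_p(n^{-1/4})$. This proves (i), and shows that, uniformly,

$$\Delta_l=\{(\widehat p_l-p_l)-h_l(\widehat p_X-p_X)\}/p_X+o_p(n^{-1/2}).$$

Extend $\psi$ by zero. Up to the bias, $\int\psi(\widehat p_l-p_l)/p_X$ is a centred sample average of $\delta_{li}$ times a kernel convolution of $\psi/p_X$. The convolution converges in $L^2$, and $p_l$ is bounded near $\overline W$. By Chebyshev's inequality, replacing the convolution by $\psi/p_X$ costs $o_p(n^{-1/2})$. The term in $\widehat p_X$ is handled in the same way. ∎

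Put $\ell(t)=1+\log(t_1/t)$. Call $\psi$ *tame* if both $|\psi(t,x)|$ and the Lipschitz constant of $\psi(t,\cdot)$ are at most $M\ell(t)$. A *first-order term* is an expression

$$Z=\phi_1\Delta_1+\phi_2\Delta_2+\phi_3^T\nabla\Delta_1+t^{-1}\phi_4^T\int_0^t\nabla\Delta\,ds+\mathrm{tr}\{\phi_5(\widehat\Pi-\Pi_0)\},$$

with nonrandom coefficients in $C^1(\overline W)$. It is *tangential* if $\Pi_0\phi_3=\phi_3$.

**Lemma 4** *Assume A3, and suppose that either $\phi_5=0$ or $\widehat\Pi-\Pi_0$ is AL. Let $\psi$ be tame.*

*(i) $\int_W\omega\psi Z$ is AL.*

*(ii) Let $Z$ be tangential, and let $Q:B\to(0,t_1)$ be affine with $\Pi_0\nabla Q=0$. Then $\int_W\omega\psi I\{t\le Q(x)\}Z$ is AL.*

**Proof.** The terms in $\phi_1$ and $\phi_2$ are covered by Lemma 3(ii), and the term in $\phi_5$ by assumption.

For the term in $\phi_3$, integrate by parts in $x$. There is no boundary contribution, since $\omega$ vanishes on $\partial B$. In (ii) the integration is only along the range of $\Pi_0$, and the indicator is constant along those directions.

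By Fubini's theorem, the term in $\phi_4$ is $\int_W\omega\,\Phi^T\nabla\Delta$, where $\Phi(s,x)=\int_s^{t_1}\psi\phi_4\,dt/t$. In (ii) the indicator appears inside this integral. In both cases $\Phi(s,\cdot)$ and its Lipschitz constant are bounded by $M\ell(s)^2$, since $Q$ is Lipschitz and bounded away from zero. We may again integrate by parts. All resulting weights on $\Delta_1$ and $\Delta_2$ are $O(\ell^2)$ and hence square-integrable, so Lemma 3(ii) applies. ∎

**Proof of Theorem 2.**

The criterion $\widehat\Psi$ is a polynomial in $\Pi$ whose coefficients are linear in $\widehat\Sigma=\int_W\omega\,\widehat\Omega\otimes\widehat\Omega$. Let $\Psi$ and $\Sigma$ be the population versions. By Taylor expansion and Lemmas 3(i) and 4(i), with $\phi_5=0$, $\widehat\Sigma-\Sigma$ is AL. In particular, $\sup|\widehat\Psi-\Psi|=O_p(n^{-1/2})$ over projections.

By (∗), $\Pi_0$ is the only zero of $\Psi$ among candidates of equal or larger rank. By compactness, the rank is chosen correctly with probability tending to one, and $\widehat\Pi\to\Pi_0$ in probability. The variable version has finitely many candidates, so its proof is complete.

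In the index version, parametrize the subspaces near $\mathcal S^\perp$ as $\{w+Aw:w\in\mathcal S^\perp\}$, where $A:\mathcal S^\perp\to\mathcal S$ is linear. For an orthonormal basis $(w_i)$ of $\mathcal S^\perp$,

$$\Psi=\sum_{i,j}\int_W\omega\big\{(\eta^TAw_i)(w_j^T\nabla H)-(\eta^TAw_j)(w_i^T\nabla H)\big\}^2+O(\|A\|^3).$$

Suppose that the quadratic term vanishes. Then, for all $w,w'\in\mathcal S^\perp$,

$$(\eta^TAw)(w'^T\nabla H)=(\eta^TAw')(w^T\nabla H)\quad\text{on }W. \tag{A.2}$$

Under R1, $\operatorname{rank}A\le q<d$, so $Aw'=0$ for some nonzero $w'\in\mathcal E$. Nonflatness and A2 then give $Aw=0$ for every $w$. Under R2, (A.2) gives $(Aw)(w'_{\mathcal D})^T=(Aw')w_{\mathcal D}^T$. Choosing $w'\in\mathcal E$ that is not a multiple of $w_{\mathcal D}$ again gives $Aw=0$.

Thus the Hessian at $A=0$ is positive definite. By the implicit function theorem, $\widehat\Pi$ is a fixed smooth function of $\widehat\Sigma$ with probability tending to one. Hence $\widehat\Pi-\Pi_0$ is AL, and the central limit theorem applies. ∎

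**Proof of Theorem 3.**

In both versions $\widehat\Pi-\Pi_0$ is AL. Put

$$\epsilon=\|\Delta_1\|_{C^1}+\|\Delta_2\|_{C^1}+\|\widehat\Pi-\Pi_0\|=o_p(n^{-1/4}).$$

We work on the event that $\epsilon$ is below a small constant. All remainders are uniform in $x$.

The function $v=-\int_0^1\nabla h(tu|x)\,du$ is $C^\nu$ on $\overline W$, and $|\Pi_0v|\ge c$. So (2.5) gives

$$\widehat\kappa-\kappa=Z+O(\epsilon^2),\qquad \widehat h_1\widehat\eta-h_1\eta=\nabla\Delta_1+Z^*+O(\epsilon^2), \tag{A.3}$$

where $Z$ and the coordinates of $Z^*$ are tangential first-order terms.

Since $\kappa\ge0$, we have $0<g\le1$ and $|\nabla g|\le M\ell$. Also $|\log(\widehat g/g)|\le M\epsilon\ell$. Consequently $|\widehat g-g|\le M\epsilon\ell t^{-1/2}$, and

$$\widehat g-g=\dot g+O(\epsilon^2\ell^2t^{-1/2}),\qquad \dot g(t)=-g(t)\int_t^{t_1}Z(s)\,\frac{ds}s. \tag{A.4}$$

The remainder is integrable in $t$. Write $Q=Q_\tau(x)$.

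*Case (a).* The function $y=Y_\tau(x)$ is $C^1$, bounded away from zero, and at most $Q$. Its estimate satisfies $h(y)(\widehat y-y)=-\int_0^y\Delta\,dt+O(\epsilon^2)$. Near $y$ and $Q$, the integrands in (2.7) are positive and Lipschitz, and are estimated with error $O(\epsilon)$. Expanding (2.7) therefore gives

$$(gh_1)(Q)\,(\widehat Q-Q)=\int_0^y\{g-g(y)\}\Delta\,dt-\int_0^Qg\Delta_1\,dt+\int_0^y\dot gh\,dt-\int_0^Q\dot gh_1\,dt+O(\epsilon^2).$$

By Fubini's theorem, the two terms in $\dot g$ sum to $\int_0^{t_1}\psi Z\,ds$, where

$$\psi(s,x)=\frac1s\Big\{\int_0^{s\wedge Q}gh_1\,dt-\int_0^{s\wedge y}gh\,dt\Big\}.$$

This function is tame, because $s^{-1}\int_0^s\ell\le2\ell(s)$ and both $y$ and $Q$ are bounded away from zero.

The error of the least squares coefficients is the integral of $\omega(\widehat Q-Q)$ against a fixed affine vector function of $x$. It is AL by Lemmas 3(ii) and 4(i).

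*Cases (b) and (c).* For $\theta=(a,b)$, put $r(\theta,x)=\xi\{a+(x-x_0)^Tb,x\}-b$. Let $\widehat r$ be its estimate, and let $\theta_0=(\alpha,\beta)$. In case (c) only $b$ varies.

The gradient of $x\mapsto S\{a+(x-x_0)^Tb\mid z\}$ is $fr$. Thus $r(\theta,\cdot)\equiv0$ exactly when the hyperplane is a quantile surface. By A5 this happens only at $\theta_0$.

Let $D(x)=\partial_\theta r(\theta_0,x)$. Direct differentiation gives $\partial_t\xi(Q,x)=-\nabla[\log f\{Q_\tau(x)|z\}]$. So $D$ maps an increment of $\theta$, viewed as an affine function $l(x)$, to

$$-\nabla[\,l(x)f\{Q_\tau(x)|z\}]\,/\,f\{Q_\tau(x)|z\}.$$

This vanishes identically only if $lf$ is constant. In case (b) this forces $l=0$, because $1/f$ is not affine. In case (c) it forces $l=0$, because $l(x_0)=0$. Hence $\int\omega D^TD$ is nonsingular. By compactness, $\|r(\theta,\cdot)\|_{L^2(\omega)}\ge c'|\theta-\theta_0|$ for some $c'>0$.

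On $[t_*,t_1]\times B$, (A.3) and (A.4) give $\widehat\xi-\xi=O(\epsilon)$. The identity $\partial_t\xi=-\eta-\xi(\kappa/t+\partial_t\log h_1)$ holds for the estimates as well, so $\partial_t\widehat\xi-\partial_t\xi=O(\epsilon)$.

The minimizer $\widetilde\theta$ therefore satisfies $\widetilde\theta-\theta_0=O(\epsilon)$ and is interior. Since $r$ is $C^2$ in $\theta$, the first-order condition yields

$$\widetilde\theta-\theta_0=-\Big(\int\omega D^TD\,dx\Big)^{-1}\int\omega D^T(\widehat\xi-\xi)(Q,x)\,dx+O(\epsilon^2). \tag{A.5}$$

It remains to show that the last integral is AL. This needs care, because it evaluates a density estimator on a hypersurface. Expanding (2.8) and using $\xi(Q,x)=\beta$ gives

$$\begin{aligned}(gh_1)(Q)\,(\widehat\xi-\xi)(Q)={}&-\Big\{\int_0^Qg\nabla\Delta_1\,dt+\beta\,(g\Delta_1)(Q)\Big\}-\int_0^QgZ^*dt\\&-\Big\{\int_0^Q\dot gh_1\eta\,dt+\beta\,(\dot gh_1)(Q)\Big\}+O(\epsilon^2).\end{aligned}$$

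Since $\nabla Q=\beta$, the first expression in braces equals

$$\nabla\Big\{\int_0^{Q(x)}g\Delta_1\,dt\Big\}-\int_0^Q\Delta_1\nabla g\,dt.$$

The hypersurface term has been absorbed into a gradient. Multiply by $\omega D^T/(gh_1)(Q)$ and integrate by parts in $x$. The contribution is then AL by Lemma 3(ii).

By (2.8), $\int_0^Qgh_1\eta\,dt+\beta(gh_1)(Q)=0$. So the part of $\dot g$ that comes from $s>Q$ cancels, and the second expression in braces equals

$$-\int_0^QZ(s)\Big\{\frac1s\int_0^sgh_1\eta\,dt\Big\}ds.$$

The weight here is tame, and so is $g$. Both $Z$ and $Z^*$ are tangential, and $\Pi_0\beta=0$ because $\beta\in\mathcal S$. Lemma 4(ii) therefore covers the two remaining contributions. Thus (A.5) is AL, and asymptotic normality follows in all three cases.

*Selection.* The solution of (2.9) is

$$\widehat\beta_j=\operatorname{sign}(\widetilde\beta_j)\big\{|\widetilde\beta_j|-\lambda_n/(2n\widetilde\beta_j^2)\big\}_+.$$

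If $\beta_j=0$, then $|\widetilde\beta_j|^3=O_p(n^{-3/2})=o_p(\lambda_n/n)$, so $P(\widehat\beta_j=0)\to1$. If $\beta_j\ne0$, the shrinkage is $O_p(\lambda_n/n)=o_p(n^{-1/2})$. ∎

**Proof of Theorem 4.**

Let $P_n$ be the empirical measure. Up to a term that is free of $I$,

$$\mathrm{RSS}(I)/n=-\sum_A\|P_n(R\,1_A)\|^2/P_n(A),$$

where $A$ runs over the cells of $I$ and $0/0=0$.

There are at most $(p_nm+1)^{\bar k}$ cells over all sets $I$, and $\|R\|$ is bounded. By the bounded differences inequality and a union bound, all $P_n(A)$ and $P_n(R1_A)$ are within $O_p[\{\log(p_nm)/n\}^{1/2}]$ of their means. The map $(u,\pi)\mapsto\|u\|^2/\pi$ is Lipschitz on the cone $\|u\|\le M\pi$, and each sum has at most $m^{\bar k}$ terms. Hence, uniformly in $I$ and up to a term free of $I$,

$$\mathrm{RSS}(I)/n=E\|\bar R-\bar R_I\|^2+o_p(1/m),$$

where $\bar R=E(R\mid X_J)$ and $\bar R_I$ is the mean of $R$ within the cell of $X_I$.

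If $I\supset J$, the expectation is $O(m^{-2})$ by the Lipschitz condition, so the penalty favours $J$ over its proper supersets. If $I$ omits some $j\in J$, the density bound for $X_{I\cup J}$ shows that the expectation is at least a constant multiple of

$$\int\Big\|\bar R-\int_0^1\bar R\,dx_j\Big\|^2dx_J.$$

This quantity is positive and does not depend on $n$. Hence $P(\widehat J=J)\to1$. On this event, the procedure coincides with the one that knows $J$. ∎
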